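# The exchange rate between force and energy evaluations in Metropolis-type Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis-type sampler uses forces to build its moves and energies to correct them. We determine how far it can move for a given expenditure of each. The samplers considered are all those that satisfy super-detailed balance, in the sense that the direct and reverse moves are balanced together with the set of points at which the potential is evaluated. The potentials are $d$-dimensional, with Hessian between $I$ and $2I$. Only evaluations of the potential are counted, and all orders hold up to logarithmic factors. With $k$ evaluations, of which $m$ return the energy as well as the force, the best worst-case displacement per coordinate is $\min\{1,(k^3m/d)^{1/4}\}$, for $2\le m\le k$ and $k\ge\log^3d$. With $m\ge2$ energies, equilibration from a warm start to fixed accuracy takes $(d/m)^{1/3}+d^{1/4}$ evaluations. Neither law improves if any fixed number of higher derivatives is bounded in operator norm. The limit comes from an entropic mismatch that is carried by the unexamined parts of the potential. It is attained, for every $m$, by a multilevel acceptance test that corrects a long trajectory exactly with two energy evaluations.

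## I. Introduction

The rejection technique makes a Monte Carlo sampler exact, and in a large system this is paid for with short moves. Predescu [1] asked what sets the length of these moves. He traced it to the entropic divergence between the direct and reverse trial distributions, whose overlap is the acceptance probability. His analysis accounts for the displacements $d^{-1/2}$ of the random walk and $d^{-1/6}$ of Smart Monte Carlo, known earlier for independent subsystems [2]. For smooth independent subsystems, Hybrid Monte Carlo needs $d^{1/4}$ forces per trajectory [3], and integrators of higher order lower this exponent as far as one likes [4].

Each of these results concerns a given trial move. In this paper, we ask how much of the divergence is unavoidable when the move is arbitrary and only the numbers of force and energy evaluations are prescribed.

For an integer $s\ge2$, let $\mathcal V_s$ be the class of $C^s$ potentials on $\mathbb R^d$ such that
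$$
\nabla V(0)=0,\qquad I\le\nabla^2V\le2I,\qquad |\partial_v^nV|\le1\quad(3\le n\le s,\ |v|=1).
$$
The Boltzmann distribution is $\rho\propto e^{-V}$. A *force call* at a point returns $\nabla V$. An *energy call* returns both $V$ and $\nabla V$. A *move* is a randomized algorithm, the same for the whole class, that takes a configuration $X$, makes finitely many adaptive calls, and returns a configuration $Y$. Let $Q$ be the set of points at which calls of either kind are made. The cost of the move is $|Q|$.

We say that a move is *balanced* if there is a second move, its reverse, such that for every potential in the class
$$
(X,Y,Q)\overset{\rm law}{=}(Y^*,X^*,Q^*)\qquad\text{when }X\sim\rho,\ X^*\sim\rho. \tag{1}
$$
Stars refer to the reverse. This is a version of the super-detailed balance of Frenkel and Smit [5], and it implies that $\rho$ is exactly invariant. The move has *energy budget* $m$ if neither it nor its reverse ever makes more than $m$ energy calls.

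To see the scope of Eq. (1), consider a step that obeys detailed balance, possibly on a space extended by momenta or other variables that can be drawn without calls. Suppose that, whenever the state changes, $Q$ is a symmetric function of the old and new states. The step is then its own reverse. This covers the random walk, Smart Monte Carlo, and Hybrid Monte Carlo with any palindromic splitting integrator. It also covers any Metropolis-corrected involution, if accepted proposals are recomputed backwards. By the Markov property, a sequence of such steps is balanced, with the opposite sequence as its reverse. An entire simulation, including one with persistent momenta, therefore counts as a single move.

Throughout, $d$ is sufficiently large in terms of $s$, and $c,C$ are positive constants depending at most on $s$. Define the best guaranteed squared displacement by
$$
\Delta(k,m)=\sup_{\rm moves}\ \inf_{V\in\mathcal V_s}\ \mathbb E\big[\,|Y-X|^2;\ |Q|\le k\,\big],\qquad X\sim\rho,
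$$
where the supremum is over balanced moves with energy budget $m$.

**Theorem 1.** *For every $s\ge2$, $2\le m\le k$ and $k\ge\log^3d$,*
$$
\frac{c}{\log^5d}\ \le\ \frac{\Delta(k,m)}{\min\{d,\sqrt{k^3md}\}}\ \le\ C\log d. \tag{2}
$$

A move *equilibrates* if, for every $V\in\mathcal V_s$ and every initial law bounded by $2\rho$, the law of $Y$ is within $1/10$ of $\rho$ in total variation. Let $K(m)$ be the infimum of $\sup_V\mathbb E_\rho|Q|$ over the balanced moves with energy budget $m$ that equilibrate.

**Theorem 2.** *For every $s\ge2$ and $m\ge2$,*
$$
\frac{c}{\log d}\ \le\ \frac{K(m)}{(d/m)^{1/3}+d^{1/4}}\ \le\ C\log^4d. \tag{3}
$$

The exponents do not depend on $s$. Thus, once all coordinates may interact, no balanced move can turn this kind of smoothness into a better worst-case exponent.

The closest published lower bounds concern particular algorithms: the Metropolis-adjusted Langevin algorithm [6, 7], leapfrog Hybrid Monte Carlo [7], and standard proposals on rough targets [8]. Without Eq. (1), no polynomial lower bound holds, because $C_\epsilon d^\epsilon$ calls suffice to sample $\mathcal V_2$ to the same accuracy for every $\epsilon>0$ [9]. Force-based samplers with warm-start costs $d^{1/3}$ [10] and $d^{1/4}$ [11, 12], up to logarithms, are also known. They use randomized estimators or thinning, and do not address Eq. (1).

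In Section II, we prove the limit on the displacements. The random bumps used there go back to Bakhvalov and have been applied to partition functions by Ge, Lee, and Lu [13]. The energy calls act as the measurements of a Maxwell demon, in the spirit of Sagawa and Ueda [14]. Section III adapts the dynamics of Chen, Chewi, Lu, and Zhang [11] for use as a trial move. Section IV constructs the new acceptance test, and Section V shows that it attains the limit for every budget.

## II. Proof of the limit on the displacements

**Proposition 1.** *Consider a balanced move on $\mathcal V_s$ with energy budget $m\ge1$. Let $k\ge1$ and $m'=\min\{k,m\}$. There is $V\in\mathcal V_s$ such that, for $X\sim\rho$,*
$$
P\Big(|Q|\le k,\ \ |Y-X|^2>C\sqrt{k^3m'd}\,\log d\Big)\le d^{-3}. \tag{4}
$$

Both $X$ and $Y$ have law $\rho$, and $\rho(|x|>2\sqrt d)\le e^{-d/2}$ by the standard facts recalled in Appendix I. We may therefore assume $k^3m'\log^2d\le d$. Define a length $\ell$ by
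$$
\ell^4=\frac{m'\log^2d}{kd},\qquad\text{so that}\qquad d^{-1/2}\le\ell\le1 .
$$

**The potentials.** Take a family of $D$ sign vectors whose coordinates, under the uniform measure on the family, are unbiased and $2s$-wise independent. One can arrange $d^{2s}\le D\le(2d)^{2s}$: evaluate all polynomials of degree below $2s$ at $d$ points of a binary field of size in $[d,2d)$, and keep one bit of each value. Normalize the vectors to unit vectors $u_1,\dots,u_D$. Their moments up to order $2s$ are those of independent signs. Hence, for $n\le s$,
$$
\frac1D\sum_i(u_i\cdot v)^{2n}\le C\frac{|v|^{2n}}{d^n},\qquad
\frac{|v|}{\sqrt{3d}}\le\frac1D\sum_i|u_i\cdot v|\le\frac{|v|}{\sqrt d}. \tag{5}
$$
The last two bounds follow from the second and fourth moments by Hölder's inequality.

Let $S$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $-\lceil d/\ell\rceil\le j<\lceil d/\ell\rceil$, the *slab* $\sigma=(i,j)$ is the set $j\ell\le u_i\cdot x<(j+1)\ell$. Put
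$$
\psi_\sigma(x)=S(u_i\cdot x/\ell-j)-S(-j).
$$
Outside its slab, $\psi_\sigma$ has zero gradient. It equals $0$ on one side and $\pm1$ on the other. For signs $\varepsilon_\sigma=\pm1$ and a small constant $c_0\le1$, define
$$
V_\varepsilon(x)=\tfrac34|x|^2+a\sum_\sigma\varepsilon_\sigma\psi_\sigma(x),\qquad
a^2=\frac{c_0\,\ell^4d}{D\log d}\le1 . \tag{6}
$$
Clearly, $\nabla V_\varepsilon(0)=0$. Call $\varepsilon$ *good* if the second term of $V_\varepsilon$ has all its unit directional derivatives of orders $2,\dots,s$ bounded by $1/2$. Then $V_\varepsilon\in\mathcal V_s$.

Uniformly random signs are good with probability at least $1-e^{-8d}$. To see this, fix $x$, a unit vector $v$, and an order $n$. The point lies in at most one slab for each $i$. By Eq. (5), the derivative is a sum of independent signs whose squared coefficients total at most
$$
Ca^2\ell^{-2n}Dd^{-n}=\frac{Cc_0(\ell^2d)^{2-n}}{d\log d}\le\frac{Cc_0}{d\log d}.
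$$
Its modulus exceeds $1/4$ with probability at most $2\exp(-cd\log d/c_0)$.

The derivative is a $d^C$-Lipschitz function of $v$ and of the projections $u_i\cdot x$, clipped to the range of the slabs. Cut each such range into intervals of sufficiently small inverse-polynomial length. The resulting polynomially many hyperplanes divide $\mathbb R^d$ into at most $e^{Cd\log d}$ regions. One point in each region and an equally fine net for $v$ determine the supremum within $1/4$. These constants do not depend on $c_0$, so a union bound proves the claim when $c_0$ is small.

**The prior.** Draw $\varepsilon$ with probability proportional to the partition function $Z_\varepsilon$, and then draw $X$ from its Boltzmann distribution. The joint density is proportional to $e^{-V_\varepsilon(x)}$. Consequently, given $X$, the signs are independent, with means $-\tanh[a\psi_\sigma(X)]$.

Good signs remain typical under this prior. Eq. (5) gives
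$$
a^2\sum_\sigma\psi_\sigma(x)^2\le a^2D\Big(1+\frac{|x|}{\ell\sqrt d}\Big)\le2d+\frac{|x|^2}4 .
$$
Let $Z_0=\int e^{-3|x|^2/4}dx$. For uniform signs, Jensen's inequality gives $\mathbb EZ_\varepsilon\ge Z_0$. Minkowski's inequality and $\cosh t\le e^{t^2/2}$ give $(\mathbb EZ_\varepsilon^2)^{1/2}\le e^{2d}\int e^{-|x|^2/2}dx\le e^{3d}Z_0$. By Cauchy's inequality, the prior probability of bad signs is at most $e^{-d}$.

**The mismatch.** Let $U$ be the set of slabs that separate $X$ from $Y$ and contain no point of $Q\cup\{X,Y\}$. Define
$$
H(X,Y,Q)=\sum_{\sigma\in U}[\psi_\sigma(Y)-\psi_\sigma(X)]\,\big\{\varepsilon_\sigma+\tanh[a\psi_\sigma(X)]\big\}.
$$
For $\sigma\in U$, one of $\psi_\sigma(X),\psi_\sigma(Y)$ is $0$ and the other is $\pm1$. Therefore,
$$
H(X,Y,Q)+H(Y,X,Q)=-|U|\tanh a. \tag{7}
$$
We show that neither term is likely to be as negative as this identity demands.

The force at a point is determined by the signs of the slabs that contain it. The energy is determined by those signs and one integer of modulus at most $d^C$, namely the sum of $\varepsilon_\sigma\psi_\sigma$ over the other slabs.

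Fix a list of $m'$ such integers. Simulate the move, using the list in place of the true integers at successive new energy points. Abandon the simulation if it exhausts the list or exceeds $k$ points. The simulation reads only the signs of slabs that meet $Q$. Conditionally on $X$, the random numbers, and all the signs read, the set $U$ is fixed and its signs retain their independent laws. By Hoeffding's inequality, $H\le-\frac12|U|\tanh a$ has conditional probability at most $\exp(-|U|\tanh^2a/8)$.

For good signs, a true run with $|Q|\le k$ coincides with one of at most $d^{Cm'}$ simulations. The same argument applies to the reverse move, and Eq. (1) transfers its conclusion to $H(Y,X,Q)$. Eq. (7) now yields
$$
P(\varepsilon\text{ good},\ |Q|\le k,\ |U|\ge u)\le2d^{Cm'}\exp(-u\tanh^2a/8). \tag{8}
$$
Since $a^2kD=c_0m'\log d$, the right-hand side is at most $d^{-4}$ for $u=C_1kD$ with $C_1$ large. For some fixed good $\varepsilon$, the event $\{|Q|\le k,\ |U|\ge C_1kD\}$ thus has probability at most $2d^{-4}$.

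If $|Q|\le k$ and $|X|,|Y|\le d$, then
$$
|U|\ge\sum_i\Big(\frac{|u_i\cdot(Y-X)|}{\ell}-k-2\Big)\ge D\Big(\frac{|Y-X|}{\ell\sqrt{3d}}-k-2\Big).
$$
In this case, $|U|<C_1kD$ implies $|Y-X|^2\le Cdk^2\ell^2=C\sqrt{k^3m'd}\log d$. Proposition 1 is proved.

The upper bound in Eq. (2) follows from Eq. (4) and Cauchy's inequality, because $\mathbb E|Y-X|^4\le Cd^2$.

For the lower bound in Eq. (3), consider a move that equilibrates. Since $\partial_i^2V\le2$, the conditional and hence the marginal densities of $x_i$ are at most $\pi^{-1/2}$. Let $t_i$ be the median of $x_i$, so that $\rho(x_i\ge t_i+0.1)\ge0.44$. Starting from $\rho$ conditioned on $x_i\le t_i$, the move ends in this set with probability at least $0.34$. At equilibrium, therefore, $P(|Y_i-X_i|\ge0.1)\ge1/6$ for every $i$. With probability at least $1/12$, at least $d/12$ coordinates move this far.

Take $k=\lceil24\sup_V\mathbb E|Q|\rceil+1$. Then $P(|Q|>k)\le1/24$, and Eq. (4) forces
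$$
k^3\min\{k,m\}\ge cd/\log^2d .
$$
This is the required bound.

## III. A force-driven trial dynamics

Since $\mathcal V_s\subset\mathcal V_2$, it suffices to construct the samplers for $\mathcal V_2$. We use the proximal bouncy particle dynamics of Ref. [11], whose inner motion is the boomerang process [15]. As in Ref. [12], the reference point is Gaussian. Set
$$
\delta=1/\log d,\qquad \eta=\delta/\sqrt d,\qquad \Gamma=\sqrt{\log d},
$$
and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

Attach to $x$ an *anchor* $w\sim N(x,\eta I)$. Write $\bar\rho$ for the equilibrium law of $(x,w)$ and $\rho_w$ for the conditional law of $x$. A *refreshment* redraws the anchor, and a *reflection* replaces it by $2x-w$. Both obey detailed balance and require no calls.

The third operation, the *turn*, changes $x$ at fixed $w$. Iterate the contraction $\hat x\mapsto w-\eta\nabla V(\hat x)$ from $w$ until
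$$
|\hat x-w+\eta\nabla V(\hat x)|\le\eta. \tag{9}
$$
This takes at most $C[1+\log(1+|w|)]$ force calls. Draw independent $\zeta,p\sim\gamma$, and put $q=\hat x+\sqrt\eta\,\zeta$ and $g=\nabla V(q)$. Introduce a coordinate $\xi$ and a residual potential $R$ by
$$
x=w-\eta g+\sqrt\eta\,\xi,\qquad R(\xi)=V(x)-g\cdot x .
$$
In this coordinate, $\rho_w\propto e^{-R}\gamma$, and
$$
\nabla R=\sqrt\eta\,[\nabla V(x)-\nabla V(q)],\qquad 0\le\nabla^2R\le2\eta I. \tag{10}
$$

Follow the motion $\dot\xi=p$, $\dot p=-\xi$ for a time $\theta\le\pi$, and write $r(t)=R(\xi_t)$. At rate $\lambda(t)$, let the momentum *bounce*, that is, mirror it in the hyperplane normal to $\nabla R(\xi_t)$. The *ideal* turn uses $\lambda=(r')_+$, and the *capped* turn uses $\lambda=\min\{1,(r')_+\}$. Let $\lambda^*$ be the same expression with $-r'$ in place of $r'$. The norm of $(\xi,p)$ is conserved, so there are finitely many bounces. The final values are denoted by $x',\xi',p'$. A half turn has $\theta=\pi$, and a quarter turn has $\theta=\pi/2$.

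At equilibrium and for fixed $w,\zeta$, the law of the path $\omega$ is $e^{-\int\lambda\,dt}\nu(d\omega)$, where
$$
\nu(d\omega)\propto e^{-R(\xi)}\gamma(d\xi)\gamma(dp)\prod_i\lambda(t_i-)\,dt_i
$$
and the $t_i$ are the bounce times. Let $\omega^*$ be the path traversed backwards, with opposite momenta. For fixed bounce times, the map $(\xi,p)\mapsto(\xi',-p')$ preserves $\gamma\otimes\gamma$. A bounce changes the sign of $r'$, so the product of the rates is the same for $\omega$ and $\omega^*$. Hence
$$
\nu(d\omega^*)=e^{-W(\omega)}\nu(d\omega),\qquad W=R(\xi')-R(\xi). \tag{11}
$$
For the ideal turn, $\int(\lambda-\lambda^*)dt=W$. Its path law is therefore invariant under reversal. As this holds for every $\theta$, the ideal motion is stationary.

Let $\bar\xi=(x-\mathbb E[x|w])/\sqrt\eta$, and define $\bar\xi'$ likewise. The following estimates are proved in Appendix I.

**Lemma 1.** *For an ideal turn started from $\rho_w$, uniformly in $w$ and in the unit vector $e$:*

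*(a) $\mathbb E\,r''(t)^2\le C\delta^2$, the derivative being taken between bounces.*

*(b) $P(\sup_t|r'(t)|>1)\le d^{-20}$.*

*(c) For a half turn, $\mathbb E[e\cdot(\bar\xi+\bar\xi')]^2\le C\Gamma\eta$.*

*(d) For a quarter turn, the law of $(x,x')$ is within $C\delta$ of $\rho_w\otimes\rho_w$ in total variation.*

## IV. The acceptance test as a multilevel matching problem

A *block* is a finite sequence of turns, reflections, and refreshments that reads the same in both directions. We also allow a random sequence, independent of the state, whose law is invariant under reversal of the order. The drawn sequence is then part of the path.

**Proposition 2.** *For each block with at most $n\le d$ turns, there is an update $z\mapsto z'$ of $z=(x,w)$ with the following properties when $z\sim\bar\rho$.*

*(i) The triples $(z,z',Q)$ and $(z',z,Q)$ have the same law.*

*(ii) The update makes two energy calls and, on average, at most $Cn^{4/3}\log^2d$ calls in total.*

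*(iii) It can be coupled to the ideal block so that their outputs differ with probability at most $Cd^{-5/2}$.*

The test is related to delayed rejection [16], pseudo-marginal sampling [17], and randomized multilevel estimation [18]. It keeps the trial path fixed and enlarges the set of points at which the path has been examined. Each stage then forgets the order in which the points were obtained.

**The trial path.** Run the block with capped turns, simulated by thinning. Candidate times arrive at unit rate, the force is evaluated at each, and a candidate becomes a bounce with probability $\lambda$. Let $\Pi$ be the set of discarded candidates.

For the whole block, define $\nu$ as the equilibrium path law multiplied by $e^{\int\lambda\,dt}$. By the Markov property, Eq. (11) holds with $W$ summed over the turns. The sum telescopes:
$$
W=V(x_{\rm final})-V(x_{\rm initial})-\sum_{\rm turns}g\cdot(x'-x). \tag{12}
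$$
Thus two energy calls give $W$ exactly. With respect to the product of $\nu$ and the unit-rate Poisson law, the pair $(\omega,\Pi)$ has density $\prod_{t\in\Pi}[1-\lambda(t)]$.

**The nodes.** The bounce times divide the turns into arcs. At level $l\ge0$, divide each arc into $2^l$ equal cells. Let $J=\lceil\log d\rceil$ and $N_{-1}=\Pi$. Obtain $N_l$ from $N_{l-1}$ by adding independent uniform times to each cell of level $l$ until it contains at least $J$ nodes. The force is evaluated on the path at each new node.

For fixed $\omega$, let $\mathsf E$ denote expectation in the *reference model*, where the same refinements are applied to a unit-rate Poisson set $\Pi$. Define
$$
F_l=\mathsf E\Big[\prod_{t\in\Pi}(1-\lambda(t))\,\Big|\,N_l\Big],\qquad
B_l=e^{-W}\,\mathsf E\Big[\prod_{t\in\Pi}(1-\lambda^*(t))\,\Big|\,N_l\Big],
$$
$$
M_l=\min\{F_l,B_l\},\qquad \overline M_l=\mathsf E[M_{l-1}|N_l],\qquad \overline M_0=0 .
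$$
The conditioning is on the unlabelled set $N_l$ only. These quantities are finite sums over subsets of $N_l$, with weights determined by the cells. They require no further calls.

The sets $N_l$ form a Markov chain, so $F_l=\mathsf E[F_{l-1}|N_l]$, and likewise for $B_l$. It follows that $\overline M_l\le M_l$.

**The test.** For $l=0,1,\dots,L$, where $L=\lceil2\log_2d\rceil$, generate $N_l$ and accept the path with probability
$$
\frac{M_l-\overline M_l}{F_l-\overline M_l}. \tag{13}
$$
Stop at the first acceptance. If there is none, return $z'=z$.

We take densities with respect to $\nu$ and the reference law of $N_l$. The density of reaching level $l$ with data $(\omega,N_l)$ is $F_l-\overline M_l$. This is true for $l=0$. If it holds at level $l$, the unaccepted density is $F_l-M_l$, and refinement turns it into
$$
\mathsf E[F_l-M_l|N_{l+1}]=F_{l+1}-\overline M_{l+1}.
$$
In particular, a zero denominator in Eq. (13) is met with probability zero, and the density accepted at level $l$ is $M_l-\overline M_l$.

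The reference model commutes with time reversal, and reversal changes $(F_l,B_l)$ into $e^W(B_l,F_l)$. It therefore multiplies $M_l-\overline M_l$ by $e^W$. By Eq. (11), the accepted measure is invariant under reversal. The set $Q$ consists of the two endpoints, the points used to compute each $g$, the bounce points, and the nodes. It is the same for the reversed data. Rejections have $z'=z$ and are trivially symmetric. This proves (i).

**The cost.** Let $\alpha_l$ be the law of $(\omega,N_l)$ when the refinements are made without testing, and let $\alpha_l^*$ be its reversal. Their densities are $F_l$ and $B_l$. The probability of no acceptance up to level $l$ is therefore exactly their total variation distance:
$$
\tau_l=\int\mathsf E(F_l-B_l)_+\,d\nu=\|\alpha_l-\alpha_l^*\|_{\rm TV}.
$$
We claim that
$$
\tau_l\le C\sqrt n\,2^{-3l/2}+d^{-9}. \tag{14}
$$

Given $\omega$, the actual set $\Pi$ is Poisson with intensity $1-\lambda$. The probability that some turn contains more than $J$ of its points is at most $d^{-10}$. Outside this event, every cell receives exactly $J$ nodes. Moreover, $N_l$ then has the same law as if $\Pi$ had been completed directly at level $l$, because the added points remain uniform within their cells. Under direct completion, the cells are independent.

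Consider a cell of length $h\le\pi2^{-l}$, conditioned to contain at most $J$ points of $\Pi$. With respect to $J$ independent uniform points, the density of its nodes is proportional to
$$
\phi=\sum_{i=0}^J\frac{h^i}{i!}\binom Ji^{-1}\sum_{|G|=i}\ \prod_{t\in G}[1-\lambda(t)],
$$
where $G$ runs over subsets of the nodes. We have $\phi\ge1$ and $\operatorname{osc}\phi\le he^h\operatorname{osc}\lambda$, where $\operatorname{osc}$ is the supremum minus the infimum. The $\chi^2$ divergence of this law from the uniform one, and hence its relative entropy, is at most
$$
Ch^2(\operatorname{osc}\lambda)^2\le Ch^3\int_{\rm cell}r''(t)^2dt .
$$

Let $\mathcal U_l$ be the law of $J$ independent uniform points in every cell. Adding the entropies and using Pinsker's inequality, we find that the law of $N_l$ given $\omega$ is within
$$
C\,2^{-3l/2}\Big(\int r''(t)^2dt\Big)^{1/2}+2d^{-10}
$$
of $\mathcal U_l$.

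Let $\mathcal P$ be the ideal path law. By Lemma 1(b), the capped and ideal paths can be coupled to agree except with probability $d^{-19}$. Averaging over $\mathcal P$ and using Lemma 1(a), we obtain
$$
\|\alpha_l-\mathcal P\otimes\mathcal U_l\|_{\rm TV}\le C\sqrt n\,2^{-3l/2}+3d^{-10}.
$$
The measure $\mathcal P\otimes\mathcal U_l$ is invariant under reversal, so Eq. (14) follows. The case $l=L$ gives (iii).

If each turn has at most $J$ candidates, level $l$ has at most $CnJ^22^l$ nodes. The Poisson tail makes the contribution of the other case to the mean cost $O(1)$. The mean number of nodes and bounces is thus at most
$$
CnJ^2\Big[1+\sum_{l=0}^{L}2^l\min\big\{1,\ C\sqrt n\,2^{-3l/2}+d^{-9}\big\}\Big]\le Cn^{4/3}\log^2d. \tag{15}
$$
The sum is dominated by $2^l\approx n^{1/3}$. Beyond that level, each refinement doubles the cost but divides the bound on its probability by $2^{3/2}$.

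Finally, Eq. (9) costs $O(\log d)$ calls per turn on average along the stationary ideal path. Along the capped path, each operation gives $|z'|\le C(1+|z|+\Xi)$, where $\Xi$ is the total norm of its fresh Gaussian vectors. The total cost of Eq. (9) therefore has $L^2$ norm at most $Cd^2$. Its contribution on the event of probability $d^{-19}$ where the paths differ is negligible. This proves (ii).

## V. Analysis of the resulting samplers

We run a schedule of operations by cutting it into blocks and applying Proposition 2 to each. The reflections and refreshments between blocks are free. The anchor is drawn at the start and discarded at the end. By (i), the resulting move is balanced. With at most $d$ blocks, its output differs from that of the ideal schedule with probability at most $1/d$ at equilibrium. From an initial law bounded by $2\rho$, this probability is at most $2/d$.

Let $z_0\sim\bar\rho$, and obtain $z_j=(x_j,w_j)$ from $z_{j-1}$ by an ideal half turn followed by a reflection. The last reflection does not affect $x$ and may be omitted. Below, $\|\cdot\|$ is the $L^2$ norm at equilibrium.

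**Displacements.** Put $v_j=(w_j-x_j)/\sqrt\eta$. From $w_j=2x_j-w_{j-1}$ and $\mathbb E[x-w|w]=-\eta\,\mathbb E[\nabla V|w]$, we get
$$
x_j-x_{j-1}=\sqrt\eta\,(v_j+v_{j-1}),\qquad
v_j-v_{j-1}=\bar\xi+\bar\xi'-2\sqrt\eta\,\mathbb E[\nabla V|w_{j-1}].
$$
Lemma 1(c) and $\mathbb E|\nabla V|^2=\mathbb E\operatorname{tr}\nabla^2V\le2d$ give $\|v_j-v_{j-1}\|\le C\sqrt{\Gamma\eta d}$. For $n\le c(\Gamma\eta)^{-1/2}$, it follows that
$$
\|x_n-x_0-2n\sqrt\eta\,v_0\|\le n\sqrt{\eta d}/10 .
$$
Since $v_0\sim\gamma$, Chebyshev's inequality shows that $|x_n-x_0|^2\ge n^2\eta d$ with probability at least $0.9$.

Under the hypotheses of Theorem 1, choose
$$
n=\Big\lfloor c\min\big\{(k^3m)^{1/4}\log^{-2}d,\ (\Gamma\eta)^{-1/2}\big\}\Big\rfloor\ge1 .
$$
Cut the $n$ turns into at most $m/2$ blocks, each with at most $1+3n/m$ turns. The mean cost is at most $C(n+n^{4/3}m^{-1/3})\log^2d$, which is at most $k/4$ if $c$ is small. With probability at least $1/2$, we then have both $|Q|\le k$ and $|Y-X|^2\ge n^2\eta d$. Since $\eta d=\sqrt d/\log d$, this proves the lower bound in Eq. (2), and with it Theorem 1.

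**Equilibration.** Let $T=\lceil3/\sqrt\eta\rceil$. In Appendix II, we show that every $f\in L^2(\rho)$ of mean zero satisfies
$$
\|f\|^2\le C\Gamma\Big\{\frac1T\sum_{j=1}^T\|f(x_j)-f(x_0)\|^2+\mathbb E\operatorname{Var}(f|w)\Big\}. \tag{16}
$$

A *round* begins and ends with a refreshment. In between, it does one of the following:

- with probability $1/2$, nothing;
- with probability $1/4$, a quarter turn;
- with probability $1/4$, a sequence of $j$ half turns separated by reflections, with $j$ uniform in $\{1,\dots,T\}$.

The kernel $\mathcal K$ of an ideal round is self-adjoint and nonnegative on $L^2(\rho)$. If $f$ has mean zero and $|f|\le1$, Eq. (16) and Lemma 1(d) give
$$
\|f\|^2\le C\Gamma\,[\langle f,(1-\mathcal K)f\rangle+\delta]. \tag{17}
$$

Write the initial law as $(1+f_0)\rho$, where $|f_0|\le1$, and let $f_t=\mathcal K^tf_0$. Then $|f_t|\le1$ and
$$
\langle f_t,(1-\mathcal K)f_t\rangle\le\|f_t\|^2-\|f_{t+1}\|^2 .
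$$
Averaging Eq. (17) over $t<n_0$ yields $\|f_{n_0}\|^2\le C\Gamma(1/n_0+\delta)$. Because $\Gamma\delta\to0$, some $n_0=O(\Gamma)$ makes this at most $1/100$. The ideal output is then within $1/20$ of $\rho$, and the actual output is within $1/10$.

The schedule has at most $N=n_0T\le Cd^{1/4}\log d$ turns. If $m\ge\log d$, cut each round into as few blocks as possible, each with at most $\lceil4N/m\rceil$ turns. There are at most $m/4+n_0\le m/2$ blocks, so the energy budget is respected. The mean cost is at most
$$
CN(1+N/m)^{1/3}\log^2d\le C\big[d^{1/4}+(d/m)^{1/3}\big]\log^4d .
$$

If $2\le m<\log d$, use the whole schedule as one random block. This is allowed because the rounds are independent and identically distributed palindromes. The mean cost is at most $CN^{4/3}\log^2d\le C(d/m)^{1/3}\log^4d$. Theorem 2 is proved.

## VI. Conclusions

For the potentials studied here, the entropic effect described in Ref. [1] limits every balanced move. Up to logarithms, equilibration with $k$ calls, of which $m$ include the energy, is possible exactly when $k^3m$ reaches $d$. Halving the number of forces thus costs a factor of eight in energies, until the two numbers meet. If an energy call costs as much as $\kappa$ force calls, with $1\le\kappa\le d^{1/3}$, the best choice is $m\approx(d/\kappa^3)^{1/4}$ and the total cost is of order $(\kappa d)^{1/4}$.

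The potentials of Eq. (6) couple all the coordinates. There is consequently no conflict with the faster scalings known for smooth independent subsystems. The results show that those scalings need more than bounds on directional derivatives. To do better on the whole class, a designer must give up Eq. (1).

We have treated warm starts, a fixed accuracy, and a fixed condition number, and we have not optimized the logarithms. We have also counted only calls. The sums that enter Eq. (13) may be very long, and we do not know whether the test can be carried out with little arithmetic.

## Appendix I: Proof of Lemma 1

We use the following standard facts [19]. Let $\mu\propto e^{-\Phi}$ on $\mathbb R^d$, with $\nabla^2\Phi\ge\beta I$ and $\nabla^2\Phi$ bounded.

- The Poincaré inequality reads $\operatorname{Var}f\le\beta^{-1}\mathbb E|\nabla f|^2$.
- For $1$-Lipschitz $f$, we have $\mu(f>\mathbb Ef+t)\le e^{-\beta t^2/2}$. The mean squared distance to the mode is at most $d/\beta$.
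- If a law has relative entropy $\mathcal H$ and relative Fisher information $\mathcal I$ with respect to $\mu$, then $\mathcal H\le\mathcal I/(2\beta)$. Its Wasserstein distance to $\mu$ satisfies $W_2^2\le2\mathcal H/\beta$.
- For $u$ in the domain of $\mathcal L=-\operatorname{tr}\nabla^2+\nabla\Phi\cdot\nabla$, Bochner's identity reads
$$
\mathbb E(\mathcal Lu)^2=\mathbb E|\nabla^2u|_F^2+\mathbb E\,\nabla u\cdot\nabla^2\Phi\,\nabla u, \tag{18}
$$
where $|\cdot|_F$ is the Frobenius norm.

Fix $w$. We first show that
$$
\mathbb E(e\cdot\nabla R)^2\le C\eta^2. \tag{19}
$$
By the Poincaré inequality, $e\cdot\nabla V(x)$ and $e\cdot\nabla V(q)$ have variances at most $4\eta$. By Eq. (9), the Fisher information of the law of $q$ relative to $\rho_w$ is
$$
\mathbb E|\nabla V(q)+(\hat x-w)/\eta|^2\le8\eta d+2 .
$$
The squared Wasserstein distance between these laws is thus at most $\eta^2(8\eta d+2)\le C\eta$. The two means differ by at most $C\sqrt\eta$, and Eq. (10) gives Eq. (19).

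Eqs. (9) and (10) also give $|\nabla R(\xi)|\le2\eta(1+|\xi|+2|\zeta|)$. In particular, the mode of $\xi$ is within $2\eta(1+2|\zeta|)$ of the origin. Concentration now yields $\mathbb E|\nabla R|^4\le C\delta^4$. It also shows that the event
$$
\Omega=\{|\zeta|\le4\sqrt d,\ |(\xi,p)|\le4\sqrt d\},
$$
which the motion preserves, has probability at least $1-3e^{-d/2}$.

(a) With $\Phi=|\xi|^2/2+R$,
$$
r''=p\cdot\nabla^2R\,p-\xi\cdot\nabla R=\big(p\cdot\nabla^2R\,p-\operatorname{tr}\nabla^2R\big)-\mathcal LR+|\nabla R|^2 .
$$
By stationarity, we may average at time zero. The first term has mean square $2\mathbb E|\nabla^2R|_F^2\le8\delta^2$. The second has mean square at most $C\delta^2$ by Eq. (18). The third was bounded above.

(b) On $\Omega$, we have $|\nabla R|\le C\delta$ and $|r''|\le\sqrt d$. A bounce leaves $|r'|$ unchanged, so $|r'|$ is $\sqrt d$-Lipschitz in time. At a fixed time, $p$ is Gaussian and independent of $(\xi,\zeta)$. Hence $P(|r'|>1/2,\ \Omega)\le2e^{-c\log^2d}$. A union bound over a time grid of spacing $1/(2\sqrt d)$ proves the claim.

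(c) Let $\hat n=\nabla R/|\nabla R|$. A bounce at time $t$ adds $-2(p\cdot\hat n)\hat n\sin(\pi-t)$ to $\xi+\xi'$, which vanishes in the absence of bounces. By stationarity,
$$
\mathbb E|e\cdot(\xi+\xi')|\le2\pi\,\mathbb E\big[(p\cdot\nabla R)_+|p\cdot\hat n||e\cdot\hat n|\big]=\pi\,\mathbb E|e\cdot\nabla R|\le C\eta .
$$
Integration by parts gives $\xi-\bar\xi=\xi'-\bar\xi'=-\mathbb E[\nabla R|w,\zeta]$. Therefore $\Theta=e\cdot(\bar\xi+\bar\xi')$ also satisfies $\mathbb E|\Theta|\le C\eta$.

Each of $\bar\xi,\bar\xi'$ is centered and has the concentration property with $\beta=1$. Thus $P(|\Theta|>t)\le4e^{-t^2/8}$. Splitting at $t=4\Gamma$, we find
$$
\mathbb E\Theta^2\le4\Gamma\,\mathbb E|\Theta|+Cd^{-2}\log d\le C\Gamma\eta .
$$

(d) The probability of a bounce is at most $C\,\mathbb E|\nabla R|\le C\delta$. Without a bounce, $\xi'=p$, which is independent of $(\xi,\zeta)$. For fixed $\zeta$, the entropy bound above and Pinsker's inequality place the law of $\xi$ within $\frac12(\mathbb E[|\nabla R|^2\,|\,\zeta])^{1/2}$ of $\gamma$. Averaging over $\zeta$ completes the proof.

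## Appendix II: Proof of Eq. (16)

We test $f$ against the solution of a Poisson equation, as in the variational approach to hypocoercivity [20]. The reduction of a half turn to its action on affine functions follows the strategy of Ref. [11]. The stability estimate for the Poincaré inequality is of the kind studied in Ref. [21].

Let $Af(w)=\mathbb E[f(x)|w]$, with adjoint $A^*\varphi(x)=\mathbb E[\varphi(w)|x]$. For $\varphi$ of mean zero, put $v=A^*\varphi$. Projection on the first Hermite polynomials in $w-x$ gives the orthogonal decomposition
$$
\varphi(w)=v(x)+(w-x)\cdot\nabla v(x)+\chi(x,w),\qquad
\|\varphi\|^2=\|v\|^2+\eta\|\nabla v\|^2+\|\chi\|^2, \tag{20}
$$
where $\mathbb E[\chi|x]=0$. The Poincaré inequality for $\rho$ then shows that $A^*A$ has norm at most $1/(1+\eta)$ on functions of mean zero. We may therefore define
$$
h=(1-A^*A)^{-1}f,\qquad \varphi=Ah,\qquad v=A^*\varphi=h-f,\qquad \Psi(x,w)=h(x)-\varphi(w).
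$$
Notice that $\mathbb E[\Psi|w]=0$ and $\|\Psi\|^2=\langle h,f\rangle\le2\|f\|^2/\eta$.

The Poincaré inequality for $\rho_w$ shows that
$$
\mathcal D(w)=\eta\,\mathbb E[|\nabla v|^2|w]-\operatorname{Var}(v|w)\ge0 .
$$
By Eq. (20),
$$
\|\chi\|^2+\mathbb E\mathcal D=\|\varphi\|^2-2\|A^*\varphi\|^2+\|AA^*\varphi\|^2=\|(1-AA^*)\varphi\|^2=\|Af\|^2\le\|f\|^2. \tag{21}
$$

We next show that $v$ is nearly affine at fixed $w$. Work in the coordinate $\bar\xi$ under $\rho_w$, where $\mathcal L\ge1$ on functions of mean zero. Norms in this paragraph are conditional on $w$. Put $v_0=v-Av$ and $u=\mathcal L^{-1}v_0$, so that $\mathcal D=\langle v_0,(\mathcal L-1)v_0\rangle$. The spectral theorem and Eq. (18) give
$$
\|v_0-u\|^2\le\mathcal D,\qquad \|\nabla^2u\|^2\le\langle v_0,(1-\mathcal L^{-1})v_0\rangle\le\mathcal D .
$$
Let $b(w)$ be the conditional mean of $\nabla u$. Two applications of the Poincaré inequality give $\|u-b\cdot\bar\xi\|\le\|\nabla^2u\|$. Thus $\|v_0-b\cdot\bar\xi\|\le2\sqrt{\mathcal D}$. Also, $|b|\le\|\nabla u\|\le\|v_0\|$.

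Now average over $w$. Since $\Psi=(f-Af)+(v-Av)$, Eq. (21) gives
$$
\|\Psi-b(w)\cdot\bar\xi\|\le3\|f\|,\qquad \mathbb E|b|^2\le C\|f\|^2/\eta. \tag{22}
$$

Let $\tilde z_j=(x_j,w_{j-1})$ be the state between the $j$th turn and its reflection. Eq. (20) shows that $\Psi=f-(w-x)\cdot\nabla v-\chi$, and the middle term changes sign under reflection. Hence
$$
\Psi(z_j)-\Psi(z_{j-1})=2f(x_j)-G_j-G_j', \tag{23}
$$
where
$$
G_j=\chi(z_j)+\chi(\tilde z_j),\qquad G_j'=\Psi(\tilde z_j)+\Psi(z_{j-1}).
$$
All these states have law $\bar\rho$, so $\mathbb E[G_j|x_j]=0$ and $\mathbb E[G_j'|w_{j-1}]=0$. Eq. (21) gives $\|G_j\|\le2\|f\|$. Eq. (22) and Lemma 1(c) give $\|G_j'\|\le C\sqrt\Gamma\|f\|$.

Multiply Eq. (23) by $f(x_0)$ and take expectations. On the right, replace $f(x_0)$ by $f(x_j)$ in the first two terms and by $Af(w_{j-1})$ in the third. The last two expectations then vanish. Bounding the replacement errors by Cauchy's inequality, we obtain
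$$
\mathbb E\,f(x_0)[\Psi(z_j)-\Psi(z_{j-1})]\ge2\|f\|^2-C\sqrt\Gamma\,\|f\|\big(\|f(x_j)-f(x_0)\|+\|f-Af\|\big).
$$
The sum of the left-hand sides over $1\le j\le T$ telescopes and is at most $2\|f\|\|\Psi\|\le T\|f\|^2$. Dividing by $T$ and using $\|f-Af\|^2=\mathbb E\operatorname{Var}(f|w)$, we arrive at Eq. (16).

## References

[1] C. Predescu, *Entropic effects in large-scale Monte Carlo simulations*, Phys. Rev. E **76**, 016704 (2007).

[2] G. O. Roberts, A. Gelman, and W. R. Gilks, Ann. Appl. Probab. **7**, 110 (1997); G. O. Roberts and J. S. Rosenthal, J. R. Stat. Soc. B **60**, 255 (1998).

[3] A. D. Kennedy and B. Pendleton, Nucl. Phys. B Proc. Suppl. **20**, 118 (1991); A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna, and A. Stuart, Bernoulli **19**, 1501 (2013).

[4] M. Creutz and A. Gocksch, Phys. Rev. Lett. **63**, 9 (1989).

[5] D. Frenkel and B. Smit, *Understanding Molecular Simulation*, 2nd ed. (Academic Press, 2002).

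[6] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic, and P. Rigollet, *Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm*, COLT (2021); K. Wu, S. Schmidler, and Y. Chen, J. Mach. Learn. Res. **23** (2022).

[7] Y. T. Lee, R. Shen, and K. Tian, *Lower bounds on Metropolized sampling methods for well-conditioned distributions*, arXiv:2106.05480.

[8] J. Vogrinc and W. S. Kendall, *Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities*, arXiv:1910.09485.

[9] OpenAI, *Subpolynomial query complexity for well-conditioned log-concave sampling*, preprint, github.com/openai/math (2026).

[10] F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang, *Exact simulation of diffusions and improved algorithms for log-concave sampling*, arXiv:2608.05022.

[11] F. Chen, S. Chewi, J. Lu, and M. S. Zhang, *Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler*, arXiv:2609.06905.

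[12] B. Yuan, W. Guo, and Y. Chen, *Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond*, arXiv:2610.16248.

[13] N. S. Bakhvalov, Vestnik Moskov. Univ., no. 4, 3 (1959); R. Ge, H. Lee, and J. Lu, *Estimating normalizing constants for log-concave distributions*, STOC (2020).

[14] T. Sagawa and M. Ueda, Phys. Rev. Lett. **104**, 090602 (2010).

[15] J. Bierkens, S. Grazzi, K. Kamatani, and G. O. Roberts, *The boomerang sampler*, ICML (2020).

[16] L. Tierney and A. Mira, Stat. Med. **18**, 2507 (1999).

[17] C. Andrieu and G. O. Roberts, Ann. Stat. **37**, 697 (2009).

[18] C.-H. Rhee and P. W. Glynn, Oper. Res. **63**, 1026 (2015).

[19] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[20] J. Lu and L. Wang, Ann. Appl. Probab. **32**, 1333 (2022).

[21] T. A. Courtade and M. Fathi, J. Funct. Anal. **279**, 108523 (2020).
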